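# On Modal Logics of Full Neighborhood Products beyond the Serial Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of $d$ neighborhood frames carries one neighborhood function for each non-empty set of coordinates. For $d=2$, these are the horizontal, the vertical, and the product function. Aghamov, Kudinov, Nguyen and Piribauer axiomatized the logics of these *full products* for two $\mathsf T$-frames and for two $\mathsf D$-frames, and left the cases of $\mathsf K$ and $\mathsf{K4}$ open.

We axiomatize the full product of any $d\ge2$ HTC-logics, that is, normal logics given by variable-free formulas and formulas $\Box p\to\Box^kp$. For factors among $\mathsf K,\mathsf D,\mathsf T,\mathsf{K4},\mathsf{D4},\mathsf{S4}$, we also give a classification. The full product is finitely axiomatizable iff all factors are serial. It is decidable in elementary time iff at most one factor is non-serial. It is decidable iff it has the finite model property iff at most one factor is $\mathsf{K4}$. In particular, $\mathsf K\times_n^+\mathsf K$ is decidable but not elementary, and $\mathsf{K4}\times_n^+\mathsf{K4}$ is undecidable.

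## 1 Introduction

In the neighborhood semantics of Scott [16] and Montague [14], a point $x$ satisfies $\Box\varphi$ if the truth set of $\varphi$ belongs to a family $\tau(x)$ attached to $x$. We take these families to be filters, so all logics below are normal. Kripke frames are the case of principal filters, and topological spaces are the frames validating $\mathsf{S4}$.

With the usual axioms $(\mathsf D)=\Box p\to\Diamond p$, $(\mathsf T)=\Box p\to p$ and $(\mathsf 4)=\Box p\to\Box\Box p$, we call
$$\mathsf K,\quad \mathsf D,\quad \mathsf T,\quad \mathsf{K4},\quad \mathsf{D4},\quad \mathsf{S4}$$
the *basic* logics. A logic is *serial* if it contains $(\mathsf D)$, so the non-serial basic logics are $\mathsf K$ and $\mathsf{K4}$. A formula is *closed* if it has no variables. Following Kudinov [12], an *HTC-logic* is a logic axiomatized by closed formulas and formulas $\Box p\to\Box^kp$ with $k\ge0$. All basic logics are HTC-logics.

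**Products of frames.** The product of two Kripke frames has a horizontal modality $\Box_1$ and a vertical modality $\Box_2$, which commute and satisfy the Church–Rosser axiom [5, 6]. These interactions make reasoning hard: the Kripke product $\mathsf K\times\mathsf K$ is not elementary [8], and $\mathsf{K4}\times\mathsf{K4}$ is undecidable [7]. Both interactions can fail in the topological products of van Benthem, Bezhanishvili, ten Cate and Sarenac [2] and in the neighborhood products of Sano [15].

**Full products.** A full product has a third modality $\Box$, whose neighborhoods at $(x,y)$ are generated by the rectangles $U\times V$ with $U\in\tau_1(x)$ and $V\in\tau_2(y)$. With $d$ factors, every non-empty $I\subseteq\{1,\dots,d\}$ gives a modality $\Box_I$ that varies the coordinates in $I$ and keeps the others fixed. We write $L_1\times_n^+\cdots\times_n^+L_d$ for the logic of all such products whose $i$-th factor validates $L_i$.

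**Logics of products.** For the language with $\Box_1$ and $\Box_2$ only, Kudinov treated the serial basic logics [10], then $\mathsf K$ [11], and then all HTC-logics [12]. In the last case, the product is the fusion $L_1\otimes L_2$ extended by a set $\Delta$ of axioms saying that closed formulas of one dimension are constant along the other.

Less is known about full products. Put
$$(\mathsf{sub})=\Box p\to\Box_1p\land\Box_2p,\qquad(\mathsf{mix})=\Box p\to\Box_1\Box_2p\land\Box_2\Box_1p.$$
The equality $\mathsf{S4}\times_n^+\mathsf{S4}=\mathsf{S4}\otimes\mathsf{S4}\otimes\mathsf{S4}+(\mathsf{sub})$ comes from [2]. Aghamov, Kudinov, Nguyen and Piribauer [1] proved
$$L\times_n^+L=L\otimes L\otimes L+(\mathsf{mix})\qquad\text{for }L\in\{\mathsf T,\mathsf D\},$$
together with the finite model property and decidability. They left open the products of factors from $\{\mathsf K,\mathsf{K4}\}$.

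**Interaction axioms.** Two examples show that the known axioms do not cover the remaining cases.

**Example 1.1.** The formula $\Box_1\bot\to\Box\bot$ is valid on all full products, because a rectangle with an empty side is empty. It does not follow from $(\mathsf{mix})$ and $\Delta$. These hold on a single point that is reflexive for $\Box$ and has no successors for $\Box_1$ and $\Box_2$.

**Example 1.2.** The introduction of [1] states that $\mathsf{D4}\times_n^+\mathsf{D4}$ is $\mathsf{D4}\otimes\mathsf{D4}\otimes\mathsf{D4}+(\mathsf{sub})$, by analogy with derivational semantics. This needs correction. In the full square of $(\mathbb N,<)$, let $p$ hold where both coordinates are positive. Then $(\mathsf{sub})$ fails at $(0,0)$. The derivational box of a product topology corresponds to $\Box p\land\Box_1p\land\Box_2p$ rather than to $\Box p$. The main theorem of [1] is not affected.

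Our axioms count how often each coordinate moves. Let $w=J_1\cdots J_m$ be a word whose letters are non-empty sets of coordinates. Write $\Box_w=\Box_{J_1}\cdots\Box_{J_m}$, and let $|w|_i$ be the number of positions $r$ with $i\in J_r$. Call $w$ *$I$-admissible* if
$$(\Box p\to\Box^{|w|_i}p)\in L_i\ \text{ for } i\in I,\qquad |w|_i=0\ \text{ for } i\notin I.$$
For a unimodal formula $\alpha$, let $\alpha^{(i)}$ be the result of replacing $\Box$ by $\Box_i=\Box_{\{i\}}$. We use three schemes, in which $\alpha$ is closed:
$$
\begin{array}{lll}
(\mathsf{mix}^*)&\Box_Ip\to\Box_wp&\text{for $I$-admissible }w,\\
(\mathsf{fix})&\alpha^{(i)}\to\Box_I\alpha^{(i)}&\text{for }i\notin I,\\
(\mathsf{proj})&\Box_i\alpha^{(i)}\to\Box_I\alpha^{(i)}&\text{for }i\in I.
\end{array}
$$
Let $\Lambda(L_1,\dots,L_d)$ be the least normal logic containing these schemes and $\varphi^{(i)}$ for all $i$ and all $\varphi\in L_i$.

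**Contributions.** We extend the theorem of [1] to all HTC-logics and all finite dimensions.

**Theorem 1.3 (Main result).** *Let $d\ge2$ and let $L_1,\dots,L_d$ be consistent HTC-logics. Then*
$$L_1\times_n^+\cdots\times_n^+L_d=\Lambda(L_1,\dots,L_d).$$
*Moreover, every set of formulas consistent with this logic is satisfiable in a full product of neighborhood frames for $L_1,\dots,L_d$.*

The good properties found in [1] do not all survive. For basic factors, we determine where each one is lost.

**Theorem 1.4 (Classification).** *Let $d\ge2$, let $L_1,\dots,L_d$ be basic logics, and let $L=L_1\times_n^+\cdots\times_n^+L_d$.*

1. *$L$ is finitely axiomatizable iff all factors are serial.*
2. *$L$ is decidable in elementary time iff at most one factor is non-serial.*
3. *$L$ is decidable iff $L$ has the finite model property iff at most one factor is $\mathsf{K4}$.*

The completeness proof builds on Kudinov's pseudo-infinite sequences [10, 12] and on their position-by-position merging in [1]. To dispense with seriality, we make each factor keep track of the closed formulas true in its own dimension. The hardness results do not follow from [7, 8], which rely on commutation and the Church–Rosser axiom. We instead use the fact that closed formulas still behave as in a Kripke product.

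## 2 Preliminaries

We use canonical models and filtrations as in [3]. Throughout, $d\ge2$ is fixed and $L_1,\dots,L_d$ are consistent HTC-logics.

**Syntax.** Let $\mathcal I$ be the set of non-empty subsets of $\{1,\dots,d\}$. The language has a box $\Box_I$ for each $I\in\mathcal I$. For $d=2$, we write $\Box$ for $\Box_{\{1,2\}}$. We identify $I$ with a one-letter word in $\mathcal I^*$. For the empty word $\varepsilon$, we put $\Box_\varepsilon p=p$.

**Neighborhood and Kripke semantics.** A neighborhood frame assigns to every point $x$ and every modality a filter on its domain. The filter may contain $\emptyset$. We also use $\Box$ for the set operator $\Box U=\{x\mid U\in\tau(x)\}$, and likewise for $\Box_I$.

A Kripke frame is identified with the neighborhood frame whose filters are generated by the successor sets $R_I(x)$. For $w=J_1\cdots J_m$, let $R_w$ be the relation "an $R_{J_1}$-step, then an $R_{J_2}$-step, and so on"; $R_\varepsilon$ is the identity. The formula $\Box_Ip\to\Box_wp$ is Sahlqvist and corresponds to $R_w\subseteq R_I$. A logic has the *finite model property* (FMP) if each non-theorem is refuted on a finite Kripke frame validating the logic.

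**Bounded morphisms.** A map $f$ from a neighborhood frame to a Kripke frame is a *bounded morphism* if each filter $\tau_I(x)$ has a base of sets $U$ with $f(U)=R_I(f(x))$. For a Kripke frame as domain, this is the usual notion. If a valuation is pulled back along $f$, then $x$ and $f(x)$ satisfy the same formulas. In particular, they always satisfy the same closed formulas.

**Exponents.** Put $E_i=\{k\mid(\Box p\to\Box^kp)\in L_i\}$. The logic $L_i$ is axiomatized by its closed theorems and the formulas $\Box p\to\Box^kp$ with $k\in E_i$. The set $E_i$ is $\{1\}$ for $\mathsf K$ and $\mathsf D$, $\{0,1\}$ for $\mathsf T$, $\mathbb N\setminus\{0\}$ for $\mathsf{K4}$ and $\mathsf{D4}$, and $\mathbb N$ for $\mathsf{S4}$.

**Lemma 2.1.** *We have $1\in E_i$. If $k\in E_i$, then every sum of $k$ elements of $E_i$ lies in $E_i$. The set $E_i$ is ultimately periodic.*

*Proof.* The first claim is trivial. For $k,l_1,\dots,l_k\in E_i$, monotonicity gives $\Box^kp\to\Box^{l_1}\cdots\Box^{l_k}p$ in $L_i$, which proves the second. In particular, $k+l-1\in E_i$ for positive $k,l\in E_i$. So $\{k-1\mid 0<k\in E_i\}$ is a submonoid of $(\mathbb N,+)$, and such sets are ultimately periodic. ∎

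We write $A_I$ for the set of $I$-admissible words. It contains the word $I$ and every word listing the singletons of $I$ once each. By Lemma 2.1, it is a regular language.

**Towers.** Let $H_0=\{\emptyset\}$ and $H_{k+1}=2^{H_k}$, so that $H_k\subseteq H_{k+1}$. Put $\mathrm{tow}(k)=|H_k|$. *Elementary time* is time bounded by a tower of exponentials of fixed height.

## 3 Lower bounds on logics of full neighborhood products

**Definition 3.1.** Let $\mathcal X_i=(X_i,\tau_i)$ be unimodal neighborhood frames. Their *full product* has domain $\prod_iX_i$. Its filter $\tau_I(x)$ is generated by the sets $\prod_iU_i$ with
$$U_i\in\tau_i(x_i)\ \text{ for }i\in I,\qquad U_i=\{x_i\}\ \text{ for }i\notin I.$$
The logic $L_1\times_n^+\cdots\times_n^+L_d$ consists of the formulas valid on all full products with $\mathcal X_i\vDash L_i$ for every $i$.

For $d=2$, this is the definition in [1]. The full product of Kripke frames $C_i=(Y_i,S_i)$ is a Kripke frame $C_1\times^+\cdots\times^+C_d$. Its relation for $I$ takes an $S_i$-step in each coordinate $i\in I$ and fixes the other coordinates. From now on, $\Lambda$ abbreviates $\Lambda(L_1,\dots,L_d)$.

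**Proposition 3.2.** $\Lambda\subseteq L_1\times_n^+\cdots\times_n^+L_d$.

*Proof.* Consider a full product with $\mathcal X_i\vDash L_i$. Its $\Box_i$-reduct is a disjoint union of copies of $\mathcal X_i$, so it validates $L_i$. For the same reason, a closed formula $\alpha^{(i)}$ holds at $x$ iff $\alpha$ holds at $x_i$. This gives $(\mathsf{fix})$. For $(\mathsf{proj})$, take the truth set of $\alpha$ as the $i$-th side of the rectangle.

For arbitrary sets $U_i\subseteq X_i$ and $w\in\mathcal I^*$, we have
$$\prod_i\Box^{|w|_i}U_i\ \subseteq\ \Box_w\prod_iU_i.\tag{1}$$
For one letter, this is immediate from Definition 3.1. The general case follows by induction and monotonicity.

Now let $x\vDash\Box_Ip$, witnessed by $\prod_iU_i$ as in Definition 3.1, and let $w\in A_I$. For $i\in I$, we have $x_i\in\Box U_i\subseteq\Box^{|w|_i}U_i$ because $\mathcal X_i\vDash L_i$. For $i\notin I$, we have $x_i\in U_i$ and $|w|_i=0$. So (1) gives $x\vDash\Box_wp$. ∎

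## 4 Upper bounds on logics of full neighborhood products

We first prove that $\Lambda$ is complete for Kripke frames that map to Kripke products (Section 4.1). From such a frame we build $d$ neighborhood frames (Section 4.2). We then map their full product to the given frame (Section 4.3).

### 4.1 Completeness with respect to covers

**Definition 4.1.** A *cover* consists of a Kripke frame $F=(W,(R_I)_{I\in\mathcal I})$, Kripke frames $C_i=(Y_i,S_i)\vDash L_i$, and maps $t_i\colon W\to Y_i$ such that, for all $I\in\mathcal I$:

- **(C1)** $R_w\subseteq R_I$ for all $w\in A_I$.
- **(C2)** If $uR_Iv$, then $t_i(u)\,S_i\,t_i(v)$ for $i\in I$, and $t_i(u)=t_i(v)$ for $i\notin I$.
- **(C3)** If $t_i(u)\,S_i\,s_i$ for all $i\in I$, then some $v\in R_I(u)$ has $t_i(v)=s_i$ for all $i\in I$.

Conditions (C2) and (C3) say that $t=(t_1,\dots,t_d)$ is a bounded morphism from $F$ to $C_1\times^+\cdots\times^+C_d$.

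**Proposition 4.2.** *Every cover validates $\Lambda$. Every $\Lambda$-consistent set is satisfiable on a cover.*

*Proof.* In a cover, (C1) gives $(\mathsf{mix}^*)$, which includes $\Box_ip\to\Box_i^kp$ for $k\in E_i$. All other axioms can be taken to be closed. They hold in $C_1\times^+\cdots\times^+C_d$ by Proposition 3.2, and they transfer to $F$ along $t$.

For the second claim, we turn the canonical frame $F$ of $\Lambda$ into a cover. It satisfies (C1), since $(\mathsf{mix}^*)$ consists of Sahlqvist formulas. Put
$$t_i(u)=\{\alpha\mid\alpha\text{ is closed and }\alpha^{(i)}\in u\},\qquad Y_i=t_i(W),$$
and let $sS_is'$ iff $\Box\alpha\in s$ implies $\alpha\in s'$ for all closed $\alpha$. The first half of (C2) follows from $(\mathsf{proj})$. The second follows from $(\mathsf{fix})$, applied to $\alpha$ and $\neg\alpha$.

For (C3), first let $I=\{i\}$ and $t_i(u)S_is$. The set
$$\{\psi\mid\Box_i\psi\in u\}\cup\{\alpha^{(i)}\mid\alpha\in s\}$$
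is consistent. Otherwise, as $s$ is closed under conjunction, $\Box_i\neg\alpha^{(i)}\in u$ for some $\alpha\in s$, and then $\neg\alpha\in s$. Any maximal consistent extension $v$ satisfies $uR_iv$ and $t_i(v)=s$.

For general $I$, take such a step for each $i\in I$ in turn. By (C2), each step preserves the other coordinates. By (C1), the resulting point is in $R_I(u)$.

Finally, $(W,R_i)$ validates the closed theorems of $L_i$ and satisfies $R_i^k\subseteq R_i$ for $k\in E_i$. So it validates $L_i$, and so does its bounded morphic image $C_i$. ∎

### 4.2 Neighborhood frames based on pseudo-infinite sequences

Fix a cover and a point $u_0\in W$. We consider sequences $x\colon\mathbb N\to W\cup\{\star\}$ that are eventually $\star$. Entries different from $\star$ are called *proper*. Let $st(x)$ be the least $m$ such that $x$ has no proper entry at a position $\ge m$.

Let $X_i$ be the set of those sequences whose proper entries $v_1,\dots,v_l$, read in order, satisfy
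$$t_i(u_0)\;S_i\;t_i(v_1)\;S_i\;\cdots\;S_i\;t_i(v_l).$$
Let $e_i(x)$ be the last point of this path; for $l=0$, it is $t_i(u_0)$.

For $x\in X_i$ and $m\ge st(x)$, let $U_m(x)$ be the set of all $y\in X_i$ such that

- $y$ agrees with $x$ at all positions $<m$, and
- the number of proper entries of $y$ at positions $\ge m$ belongs to $E_i$.

These sets decrease with $m$. Let $\tau_i(x)$ be the filter they generate, and put $\mathcal X_i=(X_i,\tau_i)$.

**Lemma 4.3.** $\mathcal X_i\vDash L_i$.

*Proof.* We have $e_i(U_m(x))\subseteq S_i(e_i(x))$, because $S_i^k\subseteq S_i$ for $k\in E_i$. Conversely, by (C3), every $S_i$-successor of $e_i(x)$ has the form $t_i(v)$. Writing $v$ at position $m$ of $x$ gives an element of $U_m(x)$ with this image. So $e_i$ is a bounded morphism to $C_i$, and the closed theorems of $L_i$ hold in $\mathcal X_i$.

Now let $k\in E_i$ and $U_m(x)\subseteq P$. Let $Z_j$ consist of the $y\in X_i$ that agree with $x$ below $m$ and whose number of proper entries at positions $\ge m$ is a sum of $j$ elements of $E_i$. Then $x\in Z_0$, and $Z_k\subseteq U_m(x)$ by Lemma 2.1. For $y\in Z_j$ and $m'\ge\max\{m,st(y)\}$, we have $U_{m'}(y)\subseteq Z_{j+1}$. Hence $Z_j\subseteq\Box Z_{j+1}$, and $x\in\Box^kZ_k\subseteq\Box^kP$. ∎

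### 4.3 A bounded morphism from the full product to the cover

Fix a well-order of $W$. Each $x=(x_1,\dots,x_d)\in\prod_iX_i$ determines a walk $u_0,u_1,\dots$ in $F$ with the following invariant:

> $t_i(u_r)$ is the $t_i$-image of the last proper entry of $x_i$ at a position $<r$, or $t_i(u_0)$ if there is none.

Given $u_r$, put $J_r=\{i\mid x_i(r)\ne\star\}$. If $J_r=\emptyset$, let $u_{r+1}=u_r$. Otherwise, call $v$ *suitable* if
$$u_r\,R_{J_r}\,v\qquad\text{and}\qquad t_i(v)=t_i(x_i(r))\ \text{ for all }i\in J_r.$$
A suitable point exists by the invariant, the definition of $X_i$, and (C3). If all proper entries at position $r$ equal one suitable point $v$, let $u_{r+1}=v$. Otherwise, let $u_{r+1}$ be the least suitable point.

By (C2), the invariant is preserved. Note that $u_r$ depends only on the entries at positions $<r$. The walk is eventually constant, and we let $g(x)$ be its final value.

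**Lemma 4.4.** *The map $g$ is a bounded morphism from the full product of $\mathcal X_1,\dots,\mathcal X_d$ to $F$, and $u_0$ is in its image.*

*Proof.* The tuple of constant sequences $\star^\omega$ is mapped to $u_0$. Fix $x$ and $I$. For $m\ge\max_ist(x_i)$, let $B_m$ be the product of the sets $U_m(x_i)$ for $i\in I$ and $\{x_i\}$ for $i\notin I$. The sets $B_m$ form a base of $\tau_I(x)$, so it suffices to prove $g(B_m)=R_I(g(x))$.

$\subseteq$: Let $y\in B_m$. The walks of $x$ and $y$ agree up to $u_m=g(x)$. The non-empty sets among $J_m,J_{m+1},\dots$ for $y$ form a word $w$ with $g(x)\,R_w\,g(y)$. Here $|w|_i$ is the number of proper entries of $y_i$ at positions $\ge m$. So $w\in A_I$, and (C1) gives $g(x)\,R_I\,g(y)$.

$\supseteq$: Let $g(x)R_Iv$. Obtain $y$ from $x$ by writing $v$ at position $m$ of $x_i$ for every $i\in I$. For these $i$, the invariant and (C2) give $e_i(x_i)=t_i(g(x))$ and $t_i(g(x))\,S_i\,t_i(v)$. As $1\in E_i$, we get $y\in B_m$. The point $v$ is suitable at position $m$, so $g(y)=v$. ∎

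*Proof of Theorem 1.3.* Soundness is Proposition 3.2. By Proposition 4.2, a $\Lambda$-consistent set is true at a point $u_0$ of a model on a cover. Pull the valuation back along $g$. By Lemmas 4.3 and 4.4, the set is satisfied in a full product of frames for $L_1,\dots,L_d$. ∎

## 5 Finite axiomatizability and the finite model property

### 5.1 Axioms for basic factors

**Proposition 5.1.** *For basic logics $L_1,\dots,L_d$, the scheme $(\mathsf{mix}^*)$ can be replaced by the following finitely many instances, where $\Box_\emptyset p=p$:*

- *$\Box_{I\cup J}\,p\to\Box_I\Box_Jp$, for $I,J\in\mathcal I$ such that $(\mathsf4)\in L_i$ for all $i\in I\cap J$;*
- *$\Box_Ip\to\Box_Jp$, for $J\subseteq I$ such that $(\mathsf T)\in L_i$ for all $i\in I\setminus J$.*

*If all factors are serial, then $(\mathsf{fix})$ and $(\mathsf{proj})$ are redundant, so $\Lambda$ is finitely axiomatizable.*

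*Proof.* Let $w=J_1\cdots J_m\in A_I$ and $J=\bigcup_rJ_r$. For $i\in I\setminus J$, we have $0\in E_i$, so $\Box_Ip\to\Box_Jp$ is on the list. If $i$ occurs at two positions of $w$, then $E_i$ has an element $\ge2$, and so the basic logic $L_i$ contains $(\mathsf4)$. Hence, for $m\ge2$, the formula $\Box_Jp\to\Box_{J_1}\Box_{J_2\cup\dots\cup J_m}p$ is on the list. Iterating gives $\Box_Jp\to\Box_wp$.

In $\mathsf D$, every closed formula is equivalent to $\top$ or $\bot$, and $\neg\Box\bot$ is a theorem. This makes both closed schemes derivable for serial factors. ∎

For $d=2$, let $\Delta^+$ consist of $(\mathsf{fix})$ and $(\mathsf{proj})$, and put
$$(\mathsf{tr})=\Box p\to\Box_1\Box p\land\Box_2\Box p\land\Box\Box_1p\land\Box\Box_2p.$$
Theorem 1.3 and Proposition 5.1 give the following, as well as the results for $\mathsf T$, $\mathsf D$ and $\mathsf{S4}$ recalled in the introduction.

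**Corollary 5.2.**
$$
\begin{aligned}
\mathsf K\times_n^+\mathsf K&=\mathsf K\otimes\mathsf K\otimes\mathsf K+(\mathsf{mix})+\Delta^+,\\
\mathsf{K4}\times_n^+\mathsf K&=\mathsf{K4}\otimes\mathsf K\otimes\mathsf K+(\mathsf{mix})+(\Box p\to\Box_1\Box p\land\Box\Box_1p)+\Delta^+,\\
\mathsf{K4}\times_n^+\mathsf{K4}&=\mathsf{K4}\otimes\mathsf{K4}\otimes\mathsf{K4}+(\mathsf{mix})+(\mathsf{tr})+\Delta^+,\\
\mathsf{D4}\times_n^+\mathsf{D4}&=\mathsf{D4}\otimes\mathsf{D4}\otimes\mathsf{D4}+(\mathsf{mix})+(\mathsf{tr}).
\end{aligned}
$$

**Proposition 5.3.** *If all factors are basic and $L_1\in\{\mathsf K,\mathsf{K4}\}$, then $\Lambda$ is not finitely axiomatizable.*

*Proof.* For $m\ge1$, define a frame $G_m$ on $\{0,\dots,m\}$. If $1\in I$, let $R_I$ be the relation $>$. Otherwise, let $R_I$ be the preorder $P=\mathrm{id}\cup\{(m,m-1)\}$.

Composing $>$ with $P$ on either side gives $>$, and $0\notin E_1$. So $G_m$ validates $(\mathsf{mix}^*)$. It validates each $L_i$, since $>$ is transitive and $P$ is a preorder. For $i\ne1$, each closed $\alpha^{(i)}$ is true everywhere or nowhere and has the same value as $\Box_i\alpha^{(i)}$. This gives $(\mathsf{fix})$ and $(\mathsf{proj})$ for these $i$. For $i=1$, the scheme $(\mathsf{proj})$ is trivial.

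By induction on $k$, all points $\ge k$ agree on the closed $\Box_1$-formulas of modal depth $\le k$. So $(\mathsf{fix})$ holds for $i=1$ whenever $\alpha$ has depth $<m$. However, its instance $\Diamond_1^m\top\to\Box_2\Diamond_1^m\top$ fails at $m$.

Thus any finitely many axioms of $\Lambda$ are valid on some $G_m$, while no $G_m$ validates $\Lambda$. A finite axiomatization would be derivable from finitely many of these axioms, which is impossible. ∎

### 5.2 Finite covers

The next proof combines the finite depth method [6], filtration for regular grammar logics [9], and the use of sets of types as states, familiar from Kripke products [5].

**Theorem 5.4.** *Let $L_1,\dots,L_d$ be finitely axiomatizable consistent HTC-logics, and suppose that each of $L_2,\dots,L_d$ is serial or equal to $\mathsf K$. Then $\Lambda$ has the FMP and is decidable. If $L_2,\dots,L_d$ are all serial, then $\Lambda$ is decidable in elementary time.*

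*Proof.* Let $\varphi$ be satisfied in a model on a cover, and let $k_0$ be its modal depth. We construct a finite cover satisfying $\varphi$.

**Step 1: making $C_2,\dots,C_d$ finite.** We treat each $i\ge2$ in turn. If $L_i$ is serial, the reflexive singleton is a bounded morphic image of $C_i$, and we replace $C_i$ by it.

If $L_i=\mathsf K$, define $h_k\colon Y_i\to H_k$ by $h_0(s)=\emptyset$ and $h_{k+1}(s)=\{h_k(s')\mid sS_is'\}$. Replace $C_i$ by $(H_{k_0},\ni)$ and $W$ by $W\times\{0,\dots,k_0\}$. Put
$$(u,k)\,R'_I\,(v,l)\iff uR_Iv\ \text{ and }\ l=k-|I|_i,$$
$$t'_i(u,k)=h_k(t_i(u)),\qquad t'_j(u,k)=t_j(u)\quad(j\ne i).$$
As $E_i=\{1\}$, every $w\in A_I$ has $|w|_i=|I|_i$, which gives (C1). Conditions (C2) and (C3) follow from the old ones and the definition of $h_k$. With the inherited valuation, induction shows that $(u,k)$ and $u$ agree on formulas of depth $\le k$. So $\varphi$ is still satisfied.

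**Step 2: filtration.** We may assume that $t_1$ is onto, since its image is a generated subframe of $C_1$. The logic $L_1$ is axiomatized by one closed formula $\gamma$ and some formulas $\Box p\to\Box^kp$. Let $\Sigma$ be the set of subformulas of $\varphi$ and $\gamma^{(1)}$.

For $A\subseteq\mathcal I^*$, put $w^{-1}A=\{w'\mid ww'\in A\}$. Write $u\vDash[A]\psi$ if $\psi$ holds throughout $R_w(u)$ for all $w\in A$. By (C1), $[A_I]\psi$ is equivalent to $\Box_I\psi$. The family $\mathcal A$ of all sets $w^{-1}A_I$ is finite, because each $A_I$ is regular.

The *type* $\theta(u)$ records

- the formulas of $\Sigma$ true at $u$,
- the pairs $(A,\psi)\in\mathcal A\times\Sigma$ with $u\vDash[A]\psi$, and
- the points $t_2(u),\dots,t_d(u)$.

Define
$$\Theta(s)=\{\theta(u)\mid t_1(u)=s\}\quad(s\in Y_1),\qquad \bar u=\bigl(\theta(u),\Theta(t_1(u))\bigr).$$
The sets $\bar W=\{\bar u\mid u\in W\}$ and $\bar Y_1=\{\Theta(s)\mid s\in Y_1\}$ are finite. Put
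$$R^0_I=\{(\bar u,\bar v)\mid uR_Iv\},\qquad S^0=\{(\Theta(s),\Theta(s'))\mid sS_1s'\},$$
$$\bar R_I=\bigcup_{w\in A_I}R^0_w,\qquad\bar S_1=\bigcup_{k\in E_1}(S^0)^k,\qquad\bar t(\bar u)=\bigl(\Theta(t_1(u)),t_2(u),\dots,t_d(u)\bigr).$$

*This is a filtration through $\Sigma$.* Clearly $R^0_I\subseteq\bar R_I$. Let $A\in\mathcal A$ and $\psi\in\Sigma$. If $\bar uR^0_J\bar v$ and $u\vDash[A]\psi$, then $v\vDash[J^{-1}A]\psi$. Indeed, both statements depend only on types, so we may choose representatives with $uR_Jv$. Hence, if $u\vDash\Box_I\psi$ and $\bar uR^0_w\bar v$ with $w\in A_I$, then $v\vDash[w^{-1}A_I]\psi$. Since $\varepsilon\in w^{-1}A_I$, we get $v\vDash\psi$. By the filtration lemma, $u$ and $\bar u$ agree on $\Sigma$.

*Condition (C1).* If $J_1\cdots J_m\in A_I$ and $w_r\in A_{J_r}$ for all $r$, then $w_1\cdots w_m\in A_I$ by Lemma 2.1.

*Condition (C2).* An $R^0_w$-path projects to a path of length $|w|_i$ in coordinate $i$, along $S^0$ for $i=1$ and along $S_i$ otherwise. Now use the definition of $\bar S_1$ and, for $i\ge2$, the inclusions $S_i^k\subseteq S_i$ for $k\in E_i$.

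*Condition (C3).* Suppose that $\Theta(t_1(u))=\Theta(s)$ and $sS_1s'$. Then $\theta(u)\in\Theta(s)$, so some $u'$ has $t_1(u')=s$ and $\bar{u'}=\bar u$. By the old (C3), there is $v\in R_1(u')$ with $t_1(v)=s'$. So every $S^0$-step lifts to an $R^0_1$-step. For $i\ge2$, every $S_i$-step lifts to an $R_i^0$-step directly. Given targets for the coordinates in $I$, first lift the required $k\in E_1$ steps of $S^0$ if $1\in I$. Then lift one step for each other $i\in I$. The resulting word is $I$-admissible, which proves (C3).

Finally, $(\bar W,\bar R_1)$ validates $\gamma$ by the filtration lemma, and hence validates $L_1$ by (C1). So does its bounded morphic image $(\bar Y_1,\bar S_1)$. We have obtained a finite cover, and Proposition 4.2 gives the FMP.

**Step 3: decidability.** The construction gives a computable bound on the size of this cover. If $L_2,\dots,L_d$ are serial, there are $2^{O(|\varphi|)}$ types, and the bound is doubly exponential. Whether a finite structure is a cover can be checked in elementary time. For (C1), this is a reachability problem in the product of the frame with an automaton for $A_I$. Exhaustive search proves both claims. ∎

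## 6 Full products with two non-serial factors

In this section, $d=2$ and $R=R_{\{1,2\}}$ until the final proof. We encode counter machines by alternating between the two dimensions. Coding machines by closed formulas on transitive frames goes back to Chagrov (see [4]). Comparing tree codes of large numbers across two dimensions is used in [8].

### 6.1 Sorts and counter machines

**Sorts.** Given $r$, we call $0,\dots,r$ *sorts* and define the closed formulas
$$\delta_j=\Diamond^j\top\land\Box^{j+1}\bot,\qquad\sigma_j=\Diamond^{r+1}\top\land\Diamond\delta_j\land\neg\Diamond\delta_{j+1}.$$

**Lemma 6.1.** *Suppose that the points of a transitive frame are assigned sorts that never increase along edges. Then it is a subframe of a transitive frame in which each $\sigma_j$, $j\le r$, holds exactly at the original points of sort $j$.*

*Proof.* Add a reflexive point $o$ and irreflexive points $z_0,\dots,z_r$, where $z_j$ sees $z_l$ for $l<j$. Let each original point of sort $j$ see $o$ and $z_0,\dots,z_j$. The result is transitive. The original points and $o$ satisfy every $\Diamond^k\top$. So $\delta_j$ holds only at $z_j$ for $j\le r$, and $\delta_{r+1}$ holds nowhere. The points $z_j$ refute $\Diamond^{r+1}\top$, and $o$ refutes every $\Diamond\delta_j$. The claim follows. ∎

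In any unimodal Kripke frame, an *$s$-successor* is a successor satisfying $\sigma_s$. We abbreviate
$$\langle s\rangle_i\psi=\Diamond_i(\sigma_s^{(i)}\land\psi),\qquad[s]_i\psi=\Box_i(\sigma_s^{(i)}\to\psi).$$

**Counter machines.** A machine $M$ has a finite set $Q$ of states, including $q_0$ and $q_f$, and two counters. Each state carries one instruction, with $c\in\{1,2\}$, of one of two forms:

- increment counter $c$ and go to $q'$;
- if counter $c$ is zero, go to $q'$; otherwise decrement it and go to $q''$.

The *run* is the infinite sequence of configurations starting from $(q_0,0,0)$. We use two standard facts.

- **(M1)** It is undecidable whether the run visits $q_f$ [13].
- **(M2)** This problem cannot be solved in elementary time when the input also contains $k\ge1$ in unary, with the promise that the counters stay below $\mathrm{tow}(k)$.

For (M2), take a language that is decidable in space $\mathrm{tow}(l)$ on inputs of length $l$, but not in elementary time. It exists by the space hierarchy theorem. Minsky's simulation [13] keeps the counters at most doubly exponential in the space used, and an input can be loaded by an elementary number of increments. After the simulation, the machine stays in a test instruction that loops to itself, in state $q_f$ iff the input was accepted.

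**Describing runs.** In both reductions, the sorts include $a_1,a_2$ and the states of $M$. Put $\mathit{zero}_c=[a_c]_1\bot$. Given formulas $\mathit{same}_c$, $\mathit{inc}_c$ and $\mathit{dec}_c$, put $\mathit{same}=\mathit{same}_1\land\mathit{same}_2$. Let $\mathit{Run}$ be the conjunction of:

- **(R1)** $\langle q_0\rangle_1(\mathit{zero}_1\land\mathit{zero}_2)\land[q_f]_1\bot$;
- **(R2)** $[q]_2\langle q\rangle_1\mathit{same}$, for each state $q$;
- **(R3)** $[q]_1\langle q'\rangle_2(\mathit{inc}_c\land\mathit{same}_{3-c})$, for each state $q$ with an increment instruction;
- **(R4)** $[q]_1\bigl((\mathit{zero}_c\land\langle q'\rangle_2\mathit{same})\lor(\neg\mathit{zero}_c\land\langle q''\rangle_2(\mathit{dec}_c\land\mathit{same}_{3-c}))\bigr)$, for each state $q$ with a test instruction.

Consider a model on a cover and a point $u_0$. Let $P_i$ be the set of all $q$-successors of $t_i(u_0)$ in $C_i$, for $q\in Q$. A *reading* is a pair of partial functions $\mathit{val}_1,\mathit{val}_2$ from the disjoint union of $P_1$ and $P_2$ to $\mathbb N$ with the following properties. First, for $x\in P_1$, we have $\mathit{val}_c(x)=0$ iff $x$ has no $a_c$-successor. Second, for all $m$ and all $u\in R(u_0)$ with $t(u)=(x,y)\in P_1\times P_2$:

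- if $u\vDash\mathit{same}_c$, then $\mathit{val}_c(x)=m$ iff $\mathit{val}_c(y)=m$;
- if $u\vDash\mathit{inc}_c$ and $\mathit{val}_c(x)=m$, then $\mathit{val}_c(y)=m+1$;
- if $u\vDash\mathit{dec}_c$ and $\mathit{val}_c(x)=m+1$, then $\mathit{val}_c(y)=m$.

**Lemma 6.2.** *If $u_0\vDash\mathit{Run}$ and a reading exists, then the run of $M$ avoids $q_f$.*

*Proof.* Say that $x\in P_i$ *represents* $(q,m_1,m_2)$ if $x\vDash\sigma_q$ and $\mathit{val}_c(x)=m_c$ for $c=1,2$. By (R1), the initial configuration is represented in $P_1$.

Suppose that $x\in P_1$ represents a configuration. By (C3), some $u'\in R_1(u_0)$ has $t_1(u')=x$. Then (R3) or (R4) provides a point $u\in R_2(u')$, which lies in $R(u_0)$ by (C1). We have $t(u)=(x,y)$, where $y\in P_2$ represents the next configuration. The same argument with the dimensions exchanged, now using (R2), shows that this next configuration is also represented in $P_1$.

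So the whole run is represented in $P_1$. By (R1) and (C3), no point of $P_1$ satisfies $\sigma_{q_f}$. ∎

Conversely, suppose that the run avoids $q_f$. Let $C$ be a frame with a point $\rho$ whose $q$-successors are exactly the configurations of the run with state $q$. Suppose that, at pairs of configurations in a model on $C\times^+C$, the formulas $\mathit{zero}_c,\mathit{same}_c,\mathit{inc}_c,\mathit{dec}_c$ have their intended meanings. Then $\mathit{Run}$ holds at $(\rho,\rho)$, by inspection of (R1)–(R4). We call such a model a *standard model*.

### 6.2 Undecidability of $\mathsf{K4}\times_n^+\mathsf{K4}$

**Theorem 6.3.** *The logic $\mathsf{K4}\times_n^+\mathsf{K4}$ is undecidable.*

*Proof.* The sorts are, in increasing order, $a_1$, $a_2$, the states, and a sort for $\rho$. With variables $p_1,p_2$, put
$$
\begin{aligned}
\mathit{same}_c&=p_c,\\
\mathit{inc}_c&=\langle a_c\rangle_2p_c\land[a_c]_2(p_c\lor\langle a_c\rangle_1p_c),\\
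\mathit{dec}_c&=\langle a_c\rangle_1p_c\land[a_c]_1(p_c\lor\langle a_c\rangle_2p_c),\\
\mathit{Bis}&=\Box\bigwedge_{c=1,2}\bigl(p_c\to[a_c]_1\langle a_c\rangle_2p_c\land[a_c]_2\langle a_c\rangle_1p_c\bigr).
\end{aligned}
$$
We show that $\mathit{Run}\land\mathit{Bis}$ is consistent iff the run avoids $q_f$. The theorem then follows from (M1).

For a point $x$ of a unimodal frame, let $h_c(x)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of paths from $x$ through successive $a_c$-successors. Thus $h_c(x)$ is the supremum of $h_c(x')+1$ over all $a_c$-successors $x'$ of $x$, with $\sup\emptyset=0$.

**Consistency implies avoidance.** Let $\mathit{Run}\land\mathit{Bis}$ hold at $u_0$ in a model on a cover. Since both factors are $\mathsf{K4}$, condition (C1) makes $R(u_0)$ closed under $R_1$ and $R_2$.

*Claim.* If $u\in R(u_0)$, $t(u)=(x,y)$ and $u\vDash p_c$, then $h_c(x)=h_c(y)$.

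We prove $h_c(x)\ge k\iff h_c(y)\ge k$ by induction on $k$, for all such $u$. The case $k=0$ is trivial. If $h_c(x)\ge k+1$, choose an $a_c$-successor $x'$ of $x$ with $h_c(x')\ge k$. By (C3), some $u'\in R_1(u)$ has $t(u')=(x',y)$. By $\mathit{Bis}$, some $u''\in R_2(u')$ satisfies $p_c$ and has $t(u'')=(x',y')$ for an $a_c$-successor $y'$ of $y$. As $u''\in R(u_0)$, induction gives $h_c(y')\ge k$. Hence $h_c(y)\ge k+1$. The other direction is symmetric, which proves the claim.

Now let $u\in R(u_0)$ satisfy $\mathit{inc}_c$, with $t(u)=(x,y)$. By the claim, the first conjunct gives an $a_c$-successor $y'$ of $y$ with $h_c(y')=h_c(x)$. The second conjunct and (C3) give $h_c(y')\le h_c(x)$ for every $a_c$-successor $y'$ of $y$. So $h_c(y)=h_c(x)+1$. Symmetrically, $\mathit{dec}_c$ gives $h_c(x)=h_c(y)+1$. Therefore $h_1$ and $h_2$, restricted to the points where they are finite, form a reading. Lemma 6.2 applies.

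**Avoidance implies consistency.** Take a point $\rho$, the configurations of the run, and points $(a_c,l)$ for $c\in\{1,2\}$ and $l\in\mathbb N$, with the evident sorts. Draw edges

- from $\rho$ to every configuration,
- from $(q,m_1,m_2)$ to $(a_c,l)$ for $l<m_c$, and
- from $(a_c,m)$ to $(a_c,l)$ for $l<m$.

Take the transitive closure and apply Lemma 6.1 to obtain a frame $C$. For every $x\ne\rho$, the value $h_c(x)$ is finite, and the $a_c$-successors of $x$ are exactly the points $(a_c,l)$ with $l<h_c(x)$. Moreover, $h_c(a_c,l)=l$ and $h_c(q,m_1,m_2)=m_c$.

On $C\times^+C$, let $p_c$ hold at $(x,y)$ iff $h_c(x)=h_c(y)$. This is a standard model. No point sees $\rho$, so the description of the $a_c$-successors also gives $\mathit{Bis}$ at $(\rho,\rho)$. Since $C\vDash\mathsf{K4}$, the formula is consistent. ∎

### 6.3 A non-elementary lower bound

Over $\mathsf K$, a formula reaches only a bounded depth. We therefore store counter values as hereditarily finite sets.

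**Theorem 6.4.** *For $L_1,L_2\in\{\mathsf K,\mathsf{K4}\}$, the logic $L_1\times_n^+L_2$ is not decidable in elementary time.*

*Proof.* Let $M$ and $k$ be as in (M2). The sorts are, in increasing order, $\ell_0,\dots,\ell_{k-1}$, the four *fields* $a_1,b_1,a_2,b_2$, the states, and a sort for $\rho$. For a point $x$ of a unimodal frame, $j<k$, and a field $f$, define
$$
\begin{aligned}
\mathit{nm}_0(x)&=\emptyset,\\
\mathit{nm}_{j+1}(x)&=\{\mathit{nm}_j(x')\mid x'\text{ is an $\ell_j$-successor of }x\},\\
x.f&=\{\mathit{nm}_k(x')\mid x'\text{ is an $f$-successor of }x\}.
\end{aligned}
$$
Put $\mathit{Eq}_0=\top$ and, for fields $f,f'$,
$$
\begin{aligned}
\mathit{Eq}_{j+1}&=[\ell_j]_1\langle\ell_j\rangle_2\mathit{Eq}_j\land[\ell_j]_2\langle\ell_j\rangle_1\mathit{Eq}_j,\\
(f\approx f')&=[f]_1\langle f'\rangle_2\mathit{Eq}_k\land[f']_2\langle f\rangle_1\mathit{Eq}_k.
\end{aligned}
$$
In a Kripke product, induction shows that $\mathit{Eq}_j$ holds at $(x,y)$ iff $\mathit{nm}_j(x)=\mathit{nm}_j(y)$. Hence $f\approx f'$ holds at $(x,y)$ iff $x.f=y.f'$.

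The field $a_c$ will hold the code of counter $c$, and $b_c$ the code of its successor. Put
$$\mathit{same}_c=(a_c\approx a_c)\land(b_c\approx b_c),\qquad\mathit{inc}_c=(b_c\approx a_c),\qquad\mathit{dec}_c=(a_c\approx b_c).$$
Let $\mathit{Succ}$ be the conjunction, over $c\in\{1,2\}$ and $q,q'\in Q$, of
$$[q]_1\Bigl(\langle b_c\rangle_1\top\ \land\ \langle q\rangle_2\mathit{same}_c\ \land\ [q']_2\bigl((a_c\approx a_c)\leftrightarrow(b_c\approx b_c)\bigr)\Bigr).\tag{2}$$
The formula $\mathit{Run}\land\mathit{Succ}$ can be computed in exponential time. By (M2), it suffices to show that it is consistent iff the run avoids $q_f$.

**Consistency implies avoidance.** Let the formula hold at $u_0$ in a cover. All formulas involved are closed, so we may evaluate them in $C_1\times^+C_2$ via $t$. Fix $c$. By (R2) and the second conjunct in (2), the set
$$G=\{(x.a_c,x.b_c)\mid x\in P_i\}$$
is the same for $i=1$ and $i=2$. By the third conjunct, $G$ is an injective partial function. By the first, $\emptyset$ is not in its range. So the iterates $G^m(\emptyset)$ are pairwise distinct as long as they are defined.

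Put $\mathit{val}_c(x)=m$ iff $x.a_c=G^m(\emptyset)$. The conditions for zero and $\mathit{same}_c$ are immediate. At $(x,y)\in P_1\times P_2$, the formula $\mathit{inc}_c$ says $y.a_c=G(x.a_c)$, and $\mathit{dec}_c$ says $x.a_c=G(y.a_c)$. As $G$ is injective, we have a reading, and Lemma 6.2 applies.

**Avoidance implies consistency.** Choose an injection $\nu\colon\{0,\dots,\mathrm{tow}(k)\}\to H_{k+1}$ with $\nu(0)=\emptyset$. Take a point $\rho$, the configurations of the run, points $(f,z)$ for fields $f$ and $z\in H_k$, and points $(\ell_j,z)$ for $j<k$ and $z\in H_j$. Draw edges

- from $\rho$ to every configuration;
- from $(q,m_1,m_2)$ to $(a_c,z)$ for $z\in\nu(m_c)$, and to $(b_c,z)$ for $z\in\nu(m_c+1)$;
- from $(f,z)$ to $(\ell_{k-1},z')$, and from $(\ell_{j+1},z)$ to $(\ell_j,z')$, for $z'\in z$.

Take the transitive closure, which adds only edges that skip a layer, and apply Lemma 6.1 to obtain $C$. By induction, $\mathit{nm}_j(\ell_j,z)=z$ and $\mathit{nm}_k(f,z)=z$. So a configuration $x=(q,m_1,m_2)$ has $x.a_c=\nu(m_c)$ and $x.b_c=\nu(m_c+1)$. Since $\nu$ is injective and $\nu(0)=\emptyset$, the product $C\times^+C$ is a standard model and satisfies $\mathit{Succ}$ at $(\rho,\rho)$. The transitive frame $C$ validates both $L_1$ and $L_2$, so the formula is consistent. ∎

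*Proof of Theorem 1.4.* By Theorem 1.3, $L=\Lambda$, and we may reorder the factors freely. Item 1 follows from Propositions 5.1 and 5.3. The positive parts of items 2 and 3 follow from Theorem 5.4.

A formula using only $\Box_1$, $\Box_2$ and $\Box_{\{1,2\}}$ is evaluated within the slices on which coordinates $3,\dots,d$ are fixed. So it belongs to $L$ iff it belongs to $L_1\times_n^+L_2$. Theorems 6.3 and 6.4 therefore give undecidability when two factors are $\mathsf{K4}$, and the non-elementary bound when two factors are non-serial.

It remains to see that the FMP would imply decidability. The logic $L$ is recursively enumerable. It is also decidable whether a finite frame validates $L$. Indeed, by Proposition 5.1, only $(\mathsf{fix})$ and $(\mathsf{proj})$ contribute infinitely many axioms. They need only be checked on the sets defined by closed $\Box_i$-formulas, and these form the least Boolean algebra of subsets closed under $\Box_i$, which is computable. With the FMP, the complement of $L$ would thus be recursively enumerable too. So $L$ lacks the FMP when two factors are $\mathsf{K4}$. ∎

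## 7 Conclusion

We have axiomatized the full neighborhood products of HTC-logics in every finite dimension, which includes the cases $\mathsf K$ and $\mathsf{K4}$ left open in [1]. For the six basic logics, we have classified finite axiomatizability, the FMP, decidability, and elementary decidability.

We have not determined the exact complexity of the decidable products, or extended the classification to all HTC-logics. Factors with symmetry or Euclidean axioms are also outside our method, since the neighborhoods of Section 4.2 only extend sequences forwards.
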